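# Optimal Local Information for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a prediction from averages of a base classifier under noise. Mohapatra et al. showed that derivatives of the smoothed classifier enlarge the certified region, and they asked which local information is best for a given threat model. We answer this question in high dimension $d$.

Fix an integer $k$, and let a competing certificate use any $(d/\log^4 d)^{k+1}$ linear statistics of the base classifier, known exactly. We prove three results. 1) Under Gaussian smoothing, $O(d^k)$ *sparse derivatives*, each involving at most $k$ distinct coordinates, match the worst-case performance of every competitor up to an arbitrarily small error. This holds for all bounded symmetric threat models at once. 2) For $\ell_p$ threats with $p\ge2$, Gaussian noise with the ordinary derivatives of order at most $k$ is asymptotically optimal, including the constant, even if the competitor may choose any noise of the same length. 3) For $\ell_1$ threats and $k\geq1$, these derivatives are not optimal. At high confidence the optimal radius is $2\sqrt k$ times the Neyman–Pearson radius, whereas the derivatives up to any fixed order gain a factor tending to 1.

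The exponent $k+1$ cannot be raised. In particular, with $d^{1.99}$ statistics the worst-case guarantee of the first-order $\ell_2$ certificate cannot be improved, while that of the first-order $\ell_1$ certificate can be doubled at high confidence, and no more.

## 1 Introduction

A small perturbation of its input can change the prediction of a neural network. Certified defenses respond by returning a *safety region* in which the prediction provably stays the same. Randomized smoothing [2, 3] obtains such a region for any base classifier by averaging it over noise. If the smoothed classifier has confidence $q$ under Gaussian noise of scale $\sigma$, the Neyman–Pearson lemma certifies a ball of radius $\sigma\Phi^{-1}(q)$.

Mohapatra et al. [1] placed this certificate in a general framework. One measures several local quantities and certifies every perturbation that is safe for all classifiers with the same measurements. They solved the case of the value and the gradient, and they proved that the full Taylor series determines the smoothed classifier. They left open how to choose the best local information for each threat model.

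The natural next step after the gradient is the Hessian, which has about $d^2/2$ entries. Could a smaller set of measurements, perhaps with another noise, do better than the gradient? We compare derivatives with all other choices of linear measurements. Our contributions are as follows.

1. We identify one family of measurements that is optimal for all bounded symmetric threat models simultaneously (Theorem 1). Its size is governed by the number of coordinates in a derivative. The order of the derivative affects only a constant factor.
2. We determine the exact asymptotic optimum for $\ell_p$ threats with $p\ge 2$, jointly over the measurements and the smoothing measure (Theorem 2). The hierarchy of [1] attains it.
3. We determine the optimal $\ell_p$ radius for $p<2$ up to an additive constant independent of the confidence (Theorem 3). For $\ell_1$ it is $2\sqrt k\,\sigma\Phi^{-1}(q)+O_k(\sigma)$, which the derivatives of order at most $k$ do not attain.
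4. We give an explicit form of the improved certificate that needs $O(\log d)$ samples at fixed radius and accuracy (Section 4).

## 2 Background and Related Works

### 2.1 Related Works

**Certificates with additional information.** Levine et al. [5] independently found the first-order $\ell_2$ certificate and proved it tight given the value and the gradient. Zhang and Frank [8] study higher-order certificates for regression. Li et al. [6] add the confidence under a second noise. Ettedgui et al. [7] allow any finite family of auxiliary noises and approximate the exact certificate with exponentially many of them. These works prescribe the information, whereas we optimize over it. Cullen et al. [9] combine certificates centered at several points, an idea that we use in Theorem 3(a).

**Impossibility results.** For certificates that use only the value, the $\ell_p$ radius with $p\geq2$ is limited to order $\sigma d^{1/p-1/2}$ [10, 11, 12]. Theorem 2 finds the constant in front of this rate at each level of a hierarchy of information budgets.

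**Optimality of low-degree methods.** Hiding a dual witness in random coordinates or directions is a known technique in communication complexity [13] and agnostic learning [14, 15]. The optimality of the Sherali–Adams hierarchy among linear programs [16] is close in spirit to Theorem 1. Those results determine an exponent up to a constant factor. Sharp thresholds at integer powers of $d$ are known for random features in $L^2$ [17]. Our problem concerns Kolmogorov widths in $L^1$, where orthogonality alone does not give lower bounds; see Malykhin [18]. We also borrow the product $\prod_j(1+i\theta w_j)$ from McLeish's martingale central limit theorem [19].

### 2.2 Preliminaries and Notations

We put the input at the origin and measure lengths in units of $\sigma$. As in [1], we compare the top class with the rest. A *base classifier* is a Borel function $f:\mathbb R^d\to[0,1]$, and it is *hard-label* if its values lie in $\{0,1\}$. The noise $Z$ has a density $\mu$. For bounded $h$ we write
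$$g_h(\delta)=\mathbb E\,h(\delta+Z),$$
so $g_f$ is the smoothed classifier. Unless stated otherwise, $\mu$ is the standard Gaussian density $\gamma$.

We write $G$ for a standard normal variable, $\Phi$ for its distribution function, and $\mathrm{He}_\alpha$ for the probabilists' Hermite polynomials. For a set $S$ of coordinates, $w^S=\prod_{j\in S}w_j$, and $\delta_S$ is $\delta$ with the other coordinates set to zero. A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. A threat model $B\subset\mathbb R^d$ is *symmetric* if it is invariant under signed permutations of the coordinates.

## 3 A General Framework for Comparing Local Information

A *linear statistic* is a quantity $\langle f,\psi\rangle=\int f\psi\,dz$ with $\psi\in L^1(\mathbb R^d)$. Derivatives are linear statistics, since $\partial^\alpha g_f(0)=\langle f,\mathrm{He}_\alpha\gamma\rangle$. So are the values of $g_f$ at other points and the confidences under auxiliary noises.

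Only the span $V$ of the chosen functions $\psi$ matters. Write $h\perp V$ if $\langle h,\psi\rangle=0$ for all $\psi\in V$. The certificate of [1] is
$$\mathbf p^V_f(\delta)=\inf\{g_{f'}(\delta):\ 0\le f'\le1,\ f'-f\perp V\},\tag{1}$$
and $\delta$ is *certified* if $\mathbf p^V_f(\delta)>1/2$. Using only intervals for the statistics, or only functions of them such as a gradient norm, gives a weaker certificate.

We judge $V$ in two ways. The first is its worst-case *gap*,
$$\Delta^V(\delta)=\sup_f\big[g_f(\delta)-\mathbf p_f^V(\delta)\big].$$
The second is the certificate $\mathbf p_q^V$ of the *flat classifier* $f\equiv q$, where $1/2<q<1$. Its true safety region is all of $\mathbb R^d$, so it shows how far the information reaches at confidence $q$. Our bounds on this reach hold for every $f\le q$. They also apply to hard-label classifiers, as follows.

**Proposition 1.** *Let $\mu$ be any density and let $\dim V<\infty$. The infimum in (1) is unchanged if $f'$ must be hard-label. Moreover, for every $f$ and $\varepsilon>0$ there is a hard-label $\tilde f$ with $\tilde f-f\perp V$ and $\sup_\delta|g_{\tilde f}(\delta)-g_f(\delta)|\le\varepsilon$.*

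Throughout, the competitor's budget is
$$m_k(d)=(d/\log^4d)^{k+1}.$$
All proofs are in the appendix.

### 3.1 Threat-Model-Agnostic Optimality of Sparse Derivatives

We consider two spaces of derivatives:
$$\mathcal D_k=\operatorname{span}\{\mathrm{He}_\alpha\gamma:\ |\alpha|\le k\},\qquad 
\mathcal S_{k,T}=\operatorname{span}\{\mathrm{He}_\alpha\gamma:\ \alpha\text{ is $k$-sparse},\ \max_j\alpha_j\le T\}.$$
The first is the order-$k$ information of [1]. The second has dimension at most $(1+Td)^k$ and contains the first when $T\ge k$. For example, $\mathcal S_{1,T}$ consists of the value and the first $T$ derivatives along each coordinate axis.

**Theorem 1 (Optimal local information).** *Fix $k\ge0$, $r>0$, $q\in(1/2,1)$ and $\varepsilon>0$. There are $T$ and $d_0$ such that the following holds for Gaussian smoothing in every dimension $d\ge d_0$. Let $\dim V\le m_k(d)$, $\|\delta\|_2\le r$ and $0\le f\le q$. Then, for all but an $\varepsilon$-fraction of the signed permutations $\omega$,*
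$$\Delta^V(\omega\delta)\ge\Delta^{\mathcal S_{k,T}}(\delta)-\varepsilon
\qquad\text{and}\qquad
\mathbf p^V_f(\omega\delta)\le\mathbf p_q^{\mathcal S_{k,T}}(\delta)+\varepsilon .$$

Some exceptional permutations are unavoidable, because the competitor could measure $g_f(\delta)$ itself. One non-exceptional permutation is enough for the following consequence.

**Corollary 1.1.** *With the same $T$ and $d_0$, every symmetric threat model $B$ in the Euclidean ball of radius $r$ satisfies*
$$\sup_B\Delta^V\ge\sup_B\Delta^{\mathcal S_{k,T}}-\varepsilon,\qquad \inf_B\mathbf p_f^V\le\inf_B\mathbf p_q^{\mathcal S_{k,T}}+\varepsilon .$$

**Discussion.** For a budget of $d^\beta$ statistics with $k<\beta<k+1$, tailoring the statistics to the threat model gains nothing asymptotically. The family $\mathcal S_{k,T}$ is optimal for all such threat models, although it uses only $O(d^k)$ of the budget.

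The bounds on $\mathbf p_f^V$ also cover statistics chosen adaptively. Take $V$ to be the span of the statistics chosen on $f$. Any classifier with the same values leads to the same choices.

### 3.2 Optimal Certified Radii

We first record how the ordinary derivatives perform.

**Proposition 2.** *For Gaussian smoothing, $\Delta^{\mathcal D_k}(\delta)=E_k(\|\delta\|_2)$, where*
$$E_k(r)=\min_{\deg P\le k}\mathbb E\big|e^{rG-r^2/2}-P(G)\big|.$$
*Also $\mathbf p_q^{\mathcal D_k}(\delta)=P_k(q,\|\delta\|_2)$ for a function $P_k$ independent of $d$. As functions of $r$, $E_k$ is strictly increasing and $P_k$ is strictly decreasing. Finally, $E_{k+1}(r)<E_k(r)$ for $r>0$.*

Let $R_k(q)=\sup\{r:P_k(q,r)>1/2\}$. Then $R_0(q)=\Phi^{-1}(q)$, and $R_1(q)$ is the first-order radius of [1] at zero gradient. A centered slab of Gaussian measure $q$ shows that $R_1(q)\le\Phi^{-1}(\frac{1+q}2)$.

**(I) Certified $\ell_2$ and $\ell_\infty$ norm radii.** Here the competitor may also choose the noise. We require only that it be no longer than Gaussian noise:
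$$\mathbb P\big(\|Z\|_2^2>(1+\eta)d\big)\to0\quad\text{as }d\to\infty,\text{ for every }\eta>0.\tag{2}$$
This allows i.i.d. coordinates with any fixed density of second moment at most 1. It also allows any density supported in the ball of radius $\sqrt d$, with no symmetry or independence.

**Theorem 2 (Joint optimality of the noise and the information).** *Fix $k\ge0$, $r>0$ and $q\in(1/2,1)$. Let the densities $\mu_d$ satisfy (2), let $\dim V_d\le m_k(d)$, and let $0\le f_d\le q$. With $\delta$ ranging over $\{\pm r/\sqrt d\}^d$,*
$$\liminf_{d\to\infty}\max_\delta\Delta^{V_d}(\delta)\ge E_k(r),\qquad
\limsup_{d\to\infty}\min_\delta\mathbf p^{V_d}_{f_d}(\delta)\le P_k(q,r).$$

For $p\ge2$, the $\ell_p$ ball of radius $rd^{1/p-1/2}$ contains these vectors and lies in the Euclidean ball of radius $r$. Together with Proposition 2, this gives matching bounds.

**Corollary 2.1.** *Let $2\le p\le\infty$. Among all noises satisfying (2) and all choices of at most $m_k(d)$ statistics:*

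- *the smallest worst-case gap on the $\ell_p$ ball of radius $rd^{1/p-1/2}$ is $E_k(r)+o(1)$;*
- *the largest $\ell_p$ radius certified for any $f\le q$ is $(R_k(q)+o(1))\,d^{1/p-1/2}$.*

*Gaussian noise with $\mathcal D_k$ attains both values, the second at the flat classifier.*

The space $\mathcal D_{k+1}$ has dimension $O(d^{k+1})$ and a strictly smaller gap. Hence Theorem 2 fails at that budget. So does Theorem 1, because Theorem 2 applies to $\mathcal S_{k,T}$. The budget $m_k(d)$ is therefore sharp up to its logarithmic factor.

**(II) Certified $\ell_1$ norm radius.** We return to Gaussian noise. Let $\operatorname{dist}_k(\delta)$ be the Euclidean distance from $\delta$ to the set of $k$-sparse vectors. The next theorem compares the optimal safety region with the neighborhood of that set of width $\Phi^{-1}(q)$.

**Theorem 3 (Shape of the optimal region).**

*(a) Let $\|\delta\|_2\le r$, $|S|\le k$ and $\tau^2=\sum_{j>T}r^{2j}/j!$. Every base classifier satisfies*
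$$\mathbf p_f^{\mathcal S_{k,T}}(\delta)\ge\Phi\Big(\Phi^{-1}\big((g_f(\delta_S)-\tau)_+\big)-\|\delta-\delta_S\|_2\Big).$$

*(b) Let $\delta$ be $s$-sparse and put $\xi_{s,k}=\sqrt{2\log(10(2s+1)^k)}$. If $\operatorname{dist}_k(\delta)\ge\Phi^{-1}(q)+2\xi_{s,k}$, then $\mathbf p_q^{\mathcal S_{k,T}}(\delta)\le1/5$ for every $T$.*

**Corollary 3.1.** *Let $k\ge1$ and $1\le p<2$, and put*
$$\Gamma_{k,p}=\min_{s\in\mathbb N,\ s>k}\frac{s^{1/p}}{\sqrt{s-k}},\qquad\text{so that}\quad\Gamma_{k,1}=2\sqrt k .$$

1. *For every $R<\Gamma_{k,p}\Phi^{-1}(q)$ there is a $T$, independent of $d$, such that $\mathcal S_{k,T}$ certifies the $\ell_p$ ball of radius $R$ whenever $g_f\ge q$ at the $k$-sparse points of that ball.*
2. *There is a constant $C_{k,p}$ such that, for each $q$ and all large $d$, no choice of $m_k(d)$ statistics certifies the $\ell_p$ ball of radius $\Gamma_{k,p}\Phi^{-1}(q)+C_{k,p}$ for any $f\le q$.*
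3. *For every fixed $K$, the $\ell_p$ radius that $\mathcal D_K$ certifies for the flat classifier is $R_K(q)$. It is finite and equals $(1+o(1))\Phi^{-1}(q)$ as $q\to1$.*

The order $T$ grows with $q$, but it does not affect the exponent of $d$. For the flat classifier with $q=0.99$, the gradient certifies an $\ell_1$ radius of at most $2.58$. A suitable $\mathcal S_{1,T}$, which is only a constant factor larger, certifies $4.65$ in every dimension.

**(III) Certified radii over a subspace.** Suppose the perturbation is confined to $d'$ coordinates, such as one color channel. Theorems 1 and 3 then hold with $d'$ in place of $d$. In the proofs, one uses test functions of those coordinates and integrates the other coordinates out of each statistic.

## 4 Numerical Estimation of Sparse Derivatives

The certificate in Theorem 3(a) needs only the values of $g_f$ at sparse points. All of them can be estimated from one set of Gaussian samples.

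**Proposition 3.** *Fix $k,r,\varepsilon$, and let $0<\zeta<1/2$. For a suitable $T$, the statistics in $\mathcal S_{k,T}$ can be estimated from $O_{k,r,\varepsilon}(\log(d/\zeta))$ evaluations of $f$ so that, with probability at least $1-\zeta$, the resulting Taylor polynomial $\hat g$ is within $\varepsilon$ of $g_f$ at every $k$-sparse point of norm at most $r$.*

*On this event, if $k\geq1$, the $\ell_1$ ball of radius $R\le r$ is safe provided that*
$$\hat g(ye_j)-\varepsilon>\Phi\Big(\sqrt{|y|(R-|y|)}\Big)\qquad\text{for all }j\le d\text{ and }|y|\le R.$$

Thus the doubled certificate reduces to $d$ one-dimensional checks.

## 5 Conclusion and Future Work

We have determined the best linear information for randomized smoothing at budgets between consecutive powers of the dimension. The derivative hierarchy of [1] is optimal for $p\ge2$. For $p<2$ it should be replaced by sparse derivatives, which are optimal for all bounded symmetric threat models.

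The bounds on competitors are asymptotic in $d$ and concern certificates of the form (1). They do not cover nonlinear statistics, such as the dipole statistics of [5], or procedures whose soundness relies on a random choice of the statistics. Two questions remain open: whether the logarithm in $m_k(d)$ can be removed, and which smoothing measure is best for $p<2$ at each budget.

## Broader Impact

This work is theoretical. It indicates which measurements are worth collecting for a robustness certificate. Its constants grow quickly with the radius, and we have not evaluated the new certificate on trained networks. A certificate guarantees only that a prediction is stable under the stated perturbations, and a stable prediction can still be wrong.

# Appendix

## A Mathematical Preliminaries

We use the following standard facts. The norm of $L^2(\gamma)$ is written $\|\cdot\|_\gamma$.

**Gaussian shifts.** Let $\ell_\delta(z)=e^{\delta\cdot z-\|\delta\|_2^2/2}=\sum_\alpha\delta^\alpha\mathrm{He}_\alpha(z)/\alpha!$. Then $g_h(\delta)=\mathbb E[h(Z)\ell_\delta(Z)]$, and the part of $\ell_\delta$ of degree $j$ has squared norm $\|\delta\|_2^{2j}/j!$. If $|h|\le1$, then $g_h$ is 1-Lipschitz. For every base classifier [3, 4],
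$$g_f(\delta)\ge\Phi\big(\Phi^{-1}(g_f(\delta'))-\|\delta-\delta'\|_2\big).\tag{3}$$

**Efron–Stein decomposition** [20, Ch. 8]. Every $\phi\in L^2(\gamma)$ is the orthogonal sum of the components $\phi_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\mathbb E[\phi\mid Z_S]$. The component $\phi_A$ is orthogonal to every function of $z_S$ unless $A\subseteq S$.

**Hypercontractivity** [20, Ch. 9]. For $\Psi:\{\pm1\}^n\to\mathbb R$ with the uniform measure, and $x\ge2$,
$$\sum_S(x-1)^{-|S|}\hat\Psi(S)^2\le\|\Psi\|_{x/(x-1)}^2.$$
If $\Psi$ has degree at most $j$, then $\|\Psi\|_2\le e^j\|\Psi\|_1$.

**Auerbach's lemma.** An $m$-dimensional space $V\subset L^1$ has a basis of unit vectors $\psi_1,\dots,\psi_m$ whose coordinate functionals have norm 1. Hence the probability density $\nu_V=\frac1m\sum_j|\psi_j|$ satisfies $|\psi|\le m\|\psi\|_1\nu_V$ for all $\psi\in V$. For $V=\{0\}$ take $\nu_V=\gamma$.

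**Lyapunov's theorem.** Given finitely many Lebesgue integrable functions $\psi_j$ and a function $0\le f\le1$, there is a Borel set $E$ with $\int_E\psi_j=\int f\psi_j$ for all $j$.

## B Proofs for A General Framework for Comparing Local Information

### B.1 Reduction to Test Functions

For $0<a\le1$ define
$$\Lambda_a^V(\delta)=\sup\{g_h(\delta):\ -a\le h\le1,\ h\perp V\}.$$
Put $fV=\{f\psi:\psi\in V\}$. With $a=1/q-1$ we have
$$\Delta^V=\Lambda_1^V,\qquad \mathbf p_q^V=q(1-\Lambda_a^V),\qquad \mathbf p_f^V\le q(1-\Lambda_a^{fV})\quad\text{for }0\le f\le q.\tag{4}$$
The first identity holds because the differences $f-f'$ are exactly the functions with values in $[-1,1]$. For the second, substitute $f'=q(1-h)$. For the inequality, let $h\perp fV$ have values in $[-a,1]$. Then $f'=f(1-h)$ satisfies $f'-f\perp V$ and $0\le f'\le q(1-h)\le1$.

Since $\dim fV\le\dim V$, Theorems 1 and 2 reduce to lower bounds on $\Lambda_a^V$ for a fixed $a\in(0,1]$.

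**Proof of Proposition 1.** For the first claim, apply Lyapunov's theorem to $f'$, using a basis of $V$ together with $\mu(\cdot-\delta)$.

For the second, tile $\mathbb R^d$ by cubes of side $\eta$. Apply the theorem to $f$ on each cube, using a basis of $V$ and the constant function. The resulting $\tilde f$ satisfies $\tilde f-f\perp V$, and $\tilde f-f$ has mean zero on every cube. So $|g_{\tilde f}(\delta)-g_f(\delta)|$ is at most the $L^1$ distance from $\mu(\cdot-\delta)$ to its cube averages. That distance is at most $2^d\sup_{\|y\|_\infty\le\eta}\|\mu-\mu(\cdot-y)\|_1$, which is independent of $\delta$ and tends to 0 with $\eta$. ∎

For bounded $F:\mathbb R\to\mathbb R$, let $\beta_j(F)=\mathbb E[F(G)\mathrm{He}_j(G)]$. Define
$$\lambda_{k,a}(r)=\max\{\mathbb EF(G+r):\ -a\le F\le1,\ \beta_0(F)=\dots=\beta_k(F)=0\}.$$
The maximum exists by weak\* compactness.

**Proof of Proposition 2.** Write $\delta=rv$ with $\|v\|_2=1$. Conditioning on $v\cdot Z$ turns a feasible $h$ for $\Lambda_a^{\mathcal D_k}(\delta)$ into a feasible $F$ with the same objective. Conversely, $F(v\cdot z)$ is feasible, because this conditioning does not raise the degree of a polynomial. Hence $\Lambda_a^{\mathcal D_k}(\delta)=\lambda_{k,a}(r)$. Duality between $L^1$ and $L^\infty$ gives $\lambda_{k,1}=E_k$, and (4) gives $P_k=q(1-\lambda_{k,1/q-1})$.

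Let $r<r'$, let $F$ be optimal at $r$, and put $\kappa=r/r'$. The function $F_1(y)=\mathbb EF(\kappa y+\sqrt{1-\kappa^2}\,G)$ is feasible, and $\mathbb EF_1(G+r')=\lambda_{k,a}(r)$. It is continuous, and its values lie in $(-a,1)$ because $F$ has mean zero. The functions $\mathrm{He}_0,\dots,\mathrm{He}_k,\ell_{r'}$ are linearly independent on $[0,1]$. So a small perturbation supported there keeps $F_1$ feasible and increases the objective. Thus $\lambda_{k,a}$ is strictly increasing.

Finally, let $P$ attain $E_k(r)$, with $r>0$. By Rolle's theorem, $\ell_r-P$ has at most $k+1$ zeros. So some polynomial $Q$ of degree at most $k+1$ has the same sign almost everywhere. The derivative of $\mathbb E|\ell_r(G)-P(G)-yQ(G)|$ at $y=0$ is $-\mathbb E|Q(G)|<0$. Hence $E_{k+1}(r)<E_k(r)$. ∎

### B.2 Four Lemmas

Write $\|h\|_V=\sup\{|\langle h,\psi\rangle|:\psi\in V,\ \|\psi\|_1\le1\}$. The first lemma turns small average correlation with $V$ into exact orthogonality.

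**Lemma 1.** *Let $\dim V\le m$.*

*(a) If $-a\le h\le1$, there is an $h'\perp V$ with $-a\le h'\le1$ and $|h'-h|\le2\|h\|_V/a$.*

*(b) For a finite family of bounded functions $h_\omega$, with $\omega$ uniform,*
$$\big(\mathbb E_\omega\|h_\omega\|_V\big)^2\le m\sup_{\psi\in V,\ \|\psi\|_1\le1}\mathbb E_\omega\langle h_\omega,\psi\rangle^2 .$$

*Proof.* (a) Put $\eta=\|h\|_V$. By the Hahn–Banach theorem there is a function $h_0$ with $|h_0|\le\eta$ and $h-h_0\perp V$. Take $h'=(h-h_0)/(1+\eta/a)$.

(b) Choose $\psi_\omega$ in the unit ball of $V$ with $\langle h_\omega,\psi_\omega\rangle=\|h_\omega\|_V$. The matrix $X_{\omega\omega'}=\langle h_\omega,\psi_{\omega'}\rangle$ has rank at most $m$, so $(\operatorname{tr}X)^2\le m\sum_{\omega,\omega'} X_{\omega\omega'}^2$. Divide by the square of the size of the family. ∎

The second lemma transfers the Boolean level-$j$ inequality to martingale differences. Its logarithmic dependence on $M$ is what yields the sharp exponent $k+1$.

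**Lemma 2.** *Let $\nu$ be a probability density. For $l\le d$, let $u_l\in[-1,1]$ be a function of $z_1,\dots,z_l$ with $\mathbb E_\nu[u_l\mid z_1,\dots,z_{l-1}]=0$. If $\|\psi\|_1\le1$ and $|\psi|\le M\nu$ with $M\ge e^2$, then*
$$\sum_{|S|=j}\langle u^S,\psi\rangle^2\le e^2(\log M)^j\qquad\text{for every }j.$$

*Proof.* Given $z$, draw independent signs $y_l$ with means $u_l(z)$. If $z\sim\nu$, then $\mathbb Ey^S=\mathbb E_\nu u^S=0$ for every nonempty $S$, so $y$ is uniform on the cube. Put $\Psi(y)=2^d\int\mathbb P(y\mid z)\psi(z)\,dz$. Then $\|\Psi\|_1\le1$, $\|\Psi\|_\infty\le M$ and $\hat\Psi(S)=\langle u^S,\psi\rangle$. For $x=\log M$ we get $\|\Psi\|_{x/(x-1)}\le M^{1/x}=e$. Apply hypercontractivity. ∎

A *trigonometric polynomial* is a real-valued finite sum $F(y)=\sum_l\kappa_le^{i\theta_ly}$ with real frequencies $\theta_l$.

**Lemma 3.** *Fix $k$, $a$, $\rho\ge0$ and $\varepsilon\in(0,1)$, and put $\mathbf m(F)=(\beta_0(F),\dots,\beta_k(F),\mathbb EF(G+\rho))$. There are finitely many trigonometric polynomials with values in $[-a,1]$ whose convex hull $\mathcal T$ has the following property. For every Borel $F_0:\mathbb R\to[-a,1]$, some $F\in\mathcal T$ satisfies $\mathbf m(F)=(1-\varepsilon)\mathbf m(F_0)$.*

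*Proof.* If $\rho=0$, drop the last coordinate of $\mathbf m$, which repeats the first. The coordinates are then linearly independent functionals. So the closure $\mathcal K$ of the set of all $\mathbf m(F_0)$ is compact and convex, with 0 in its interior.

The trigonometric polynomials with values in $[-a,1]$ have a convex image $\mathcal K_0$. This image is dense in $\mathcal K$. Indeed, periodize $F_0$ from a long interval and take Fejér means, which preserve the range and converge almost everywhere. A dense convex subset of $\mathcal K$ contains its interior. Hence the compact set $(1-\varepsilon)\mathcal K$ is covered by finitely many simplices with vertices in $\mathcal K_0$. ∎

For $F\in\mathcal T$ and $w\in\mathbb R^d$, define the multilinear polynomial
$$F^\sharp(w)=\sum_{S}\beta_{|S|}(F)\,w^S .$$

**Lemma 4.** *There is a constant $C$, depending only on $\mathcal T$, such that for all $F\in\mathcal T$ and $0<\eta\le1$:*

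*(a) $|\beta_j(F)|\le C^{j+1}$ and $|F^\sharp(w)|\le Ce^{C\|w\|_2^2}$.*

*(b) If $\|w\|_2^2\le1+\eta$ and $\|w\|_\infty\le\eta$, then $F^\sharp(w)$ is within $C\eta$ of $[-a,1]$.*

*(c) If $\|w\|_2\le\eta$, then $|F^\sharp(w)-\mathbb EF(G+\sum_jw_j)|\le C\eta$.*

*Proof.* By convexity it suffices to treat one polynomial $F=\sum_l\kappa_le^{i\theta_ly}$. Integration by parts gives $\beta_j(F)=\mathbb EF^{(j)}(G)=\sum_l\kappa_l(i\theta_l)^je^{-\theta_l^2/2}$. Therefore
$$F^\sharp(w)=\sum_l\kappa_le^{-\theta_l^2/2}\prod_j(1+i\theta_lw_j),$$
and (a) follows. In cases (b) and (c) we have $\sum_j|w_j|^3\le2\eta$. Since $\log(1+iy)=iy+y^2/2+O(|y|^3)$ for real $y$,
$$F^\sharp(w)=\sum_l\kappa_l\exp\Big(i\theta_l\sum_jw_j-\tfrac12\theta_l^2(1-\|w\|_2^2)\Big)+O(\eta).$$
This proves (c). In case (b) the sum is within $O(\eta)$ of $\mathbb EF\big(\sum_jw_j+\sqrt{(1-\|w\|_2^2)_+}\,G\big)$, which lies in $[-a,1]$. ∎

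In the next two proofs, $c(y)=\max(-L,\min(L,y))$, where $L\ge2$ is a constant chosen after $\mathcal T$. The notation $O(\varepsilon)$ hides only absolute constants. All other constants may depend on $k,r,a,\varepsilon$, but not on $d$, $V$ or $\delta$.

### B.3 Proof of Theorem 1

Write $\Lambda=\Lambda_a^{\mathcal S_{k,T}}(\delta)$. We show that, for all sufficiently large $T$,
$$\Lambda_a^V(\omega\delta)\ge\Lambda-O(\varepsilon)\quad\text{for a fraction }1-o(1)\text{ of the }\omega.\tag{5}$$
The theorem follows from (4) by using $a=1$ and $a=1/q-1$ and rescaling $\varepsilon$.

Choose $H\perp\mathcal S_{k,T}$ with values in $[-a,1]$ and $g_H(\delta)\ge\Lambda-\varepsilon$. Permuting $H$ directly need not hide it from $V$, since $H$ may have a large symmetric part. We first replace it by a more structured function.

**Step 1: Making all $k$-coordinate marginals vanish.** Partition $\mathbb R$ into $2^b$ intervals of equal Gaussian measure, called cells. Let $\Pi$ be conditional expectation given the cells of all coordinates.

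The one-dimensional family $\{(\ell_y-1)/y:0<|y|\le r\}$ is relatively compact in $L^2(\gamma)$. So $\|\ell_y-\Pi\ell_y\|_\gamma\le\eta_b|y|$ for $|y|\le r$, where $\eta_b\to0$ as $b\to\infty$. Telescoping the products gives
$$\|\ell_\delta-\Pi\ell_\delta\|_\gamma^2=\prod_j\|\ell_{\delta_j}\|_\gamma^2-\prod_j\|\Pi\ell_{\delta_j}\|_\gamma^2\le e^{r^2}r^2\eta_b^2 .$$
Fix $b$ so that this is at most $\varepsilon^2$.

Let $W$ consist of the functions $\phi\gamma$, where $\phi$ is a sum of cell-measurable functions of at most $k$ coordinates each. Encode each cell by $b$ uniform bits. Then $\phi$ has degree at most $kb$ in these bits, so $\|\phi\|_\gamma\le e^{kb}\|\phi\gamma\|_1$.

Let $Q$ be the orthogonal projection onto polynomials of degree at most $T$ in each coordinate. On the finite-dimensional space of cell-measurable functions of $k$ given coordinates, $I-Q$ has norm $\tau_T\to0$. Since $Q$ respects the Efron–Stein decomposition, $\|\phi-Q\phi\|_\gamma\le\tau_T\|\phi\|_\gamma$ whenever $\phi\gamma\in W$. Also $(Q\phi)\gamma\in\mathcal S_{k,T}$. Therefore $\|H\|_W\le\tau_Te^{kb}$.

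Take $T$ large enough that $2\tau_Te^{kb}/a\le\varepsilon$. Lemma 1(a) gives an $H'\perp W$ within $\varepsilon$ of $H$. Put $H_1=\Pi H'$. This function is cell-measurable and takes values in $[-a,1]$. It is orthogonal in $L^2(\gamma)$ to every function of at most $k$ coordinates. Moreover,
$$g_{H_1}(\delta)=\mathbb E[H'\,\Pi\ell_\delta]\ge\Lambda-3\varepsilon.$$

**Step 2: Separating large and small coordinates.** Let $I$ index the $n=\lceil\log^2d\rceil$ coordinates of $\delta$ that are largest in absolute value. The others have size at most $r/\log d$.

Shrink $\delta-\delta_I$ until its norm $\rho$ is an integer multiple of $\varepsilon$. This moves $\delta$ by at most $\varepsilon$, so by the Lipschitz bound it costs $O(\varepsilon)$ in (5). We may thus write $\delta=\delta_I+\rho v$, where $v$ is a unit vector supported outside $I$ and $\|v\|_\infty=O(1/\log d)$. If $\rho=0$, take $v$ constant outside $I$. Only finitely many values of $\rho$ occur, so the constants from Lemmas 3 and 4 are uniform.

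The function $y\mapsto\mathbb E[H_1(Z)\mid Z_I=z_I,\ v\cdot Z=y]$ depends on $z_I$ only through its cells. Apply Lemma 3 for each choice of cells, and call the result $F_{z_I}\in\mathcal T$. Since $\ell_\delta$ is a function of $(z_I,v\cdot z)$,
$$\mathbb E\,F_{Z_I+\delta_I}(G+\rho)=(1-\varepsilon)g_{H_1}(\delta),\tag{6}$$
where $G$ is independent of $Z$.

Put $B_j(z_I)=\beta_j(F_{z_I})$. If $A\subseteq I$, $|A|+j\le k$ and $\phi$ is a bounded function of $z_A$, then
$$\mathbb E[B_j\phi]=(1-\varepsilon)\,\mathbb E[H_1\,\phi\,\mathrm{He}_j(v\cdot Z)]=0,\tag{7}$$
because $\phi\,\mathrm{He}_j(v\cdot z)$ is a sum of functions of at most $k$ coordinates.

**Step 3: A multilinear test function.** Put $w_j(z)=v_jc(z_j)$ and
$$K(z)=(1-\varepsilon)F_{z_I}^\sharp(w(z)).$$
Since $\|w\|_2\le L$, Lemma 4(a) bounds $|K|$ by a constant. For large $d$, Lemma 4(b) shows that $K\in[-a,1]$ on the set $\mathcal E=\{\|w\|_2\le1\}$. We have $\mathbb Ec(G)^2<1$ and $\sum_jv_j^4=O(1/\log^2d)$. Hoeffding's inequality therefore gives
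$$\gamma(\mathcal E^c)\le e^{-\Omega(\log^2d)} .$$

At $z=Z+\delta$, the variables $w_j$ are independent of each other and of $z_I$. By multilinearity, we may replace them by their means when computing $g_K(\delta)$. For large $d$, the mean $\bar w_j=v_j\mathbb Ec(G+\rho v_j)$ lies between $\rho v_j^2\,\mathbb P(|G|\le L-1)$ and $\rho v_j^2$. Thus $\|\bar w\|_2=o(1)$, and $\sum_j\bar w_j$ is as close to $\rho$ as we wish when $L$ is large. The functions in $\mathcal T$ are uniformly Lipschitz. So for a suitable constant $L$, Lemma 4(c) and (6) give
$$g_K(\delta)\ge\Lambda-O(\varepsilon).$$

Let $\mathcal G=\{\nu_V\le d\,\gamma\}$, so that $\gamma(\mathcal G^c)\le1/d$. Define
$$h_\omega(z)=\mathbf 1_{\mathcal G}(z)\,(K\mathbf 1_{\mathcal E})(\omega^{-1}z).$$
This function takes values in $[-a,1]$. Since $\|\ell_\delta\|_\gamma\le e^{r^2/2}$, the Cauchy–Schwarz inequality gives, uniformly in $\omega$,
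$$g_{h_\omega}(\omega\delta)=g_K(\delta)+o(1)\ge\Lambda-O(\varepsilon).\tag{8}$$

**Step 4: Hiding the test function.** Let $\psi\in V$ with $\|\psi\|_1\le1$, and put $\psi'=\psi\mathbf 1_{\mathcal G}$. Then $|\psi'|\le M\gamma$ with $M=d^{k+2}$. Hence
$$\langle h_\omega,\psi\rangle=\langle K\circ\omega^{-1},\psi'\rangle+O\big(Me^{-\Omega(\log^2d)}\big),$$
and the error is smaller than every inverse power of $d$.

Let $J$ be the image of $I$ under $\omega$, and let $B_j^\omega=B_j\circ\omega^{-1}$. Since $c$ is odd,
$$K(\omega^{-1}z)=(1-\varepsilon)\sum_{S\cap J=\emptyset}(\omega v)^S\,B^\omega_{|S|}(z)\,c(z)^S .$$
Condition on the action of $\omega$ on $I$, which fixes $J$ and all the $B_j^\omega$. The remaining random signs make the variables $(\omega v)^S$ orthogonal. For $|S|=j$, the remaining random permutation gives
$$\mathbb E\big[((\omega v)^S)^2\big]\le\frac1{j!\binom{d-n}j}\le\Big(\frac e{d-n}\Big)^j\le\Big(\frac6d\Big)^j .\tag{9}$$

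Let $\mathcal U$ consist of $c/L$ and the $2^b-1$ nonconstant characters of the $b$ bits that encode a cell. These $2^b$ functions of one variable are centered and bounded by 1. A *monomial of size $s$* is a product of members of $\mathcal U$ applied to $s$ distinct coordinates.

The partition is symmetric, so $B_j^\omega$ is a cell-measurable function of $z_J$. Expand it in the orthonormal basis of products $\chi$ of characters. By (7), only products with $|\operatorname{supp}\chi|+j>k$ occur. The Cauchy–Schwarz inequality and Lemma 4(a) give, for $|S|=j$,
$$\langle B_j^\omega c^S,\psi'\rangle^2\le C^{2j+2}L^{2j}\sum_{\substack{\operatorname{supp}\chi\subseteq J\\ |\operatorname{supp}\chi|+j>k}}\big\langle\chi\,(c/L)^S,\psi'\big\rangle^2 .\tag{10}$$
A fixed set $A$ lies in $J$ with probability at most $(n/d)^{|A|}$. For large $d$ we have $n\ge6C^2L^2$. Combining (9) and (10) and averaging over $J$ yields
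$$\mathbb E_\omega\langle K\circ\omega^{-1},\psi'\rangle^2\le C^2\sum_{s>k}\Big(\frac nd\Big)^s\sum_{\text{monomials }U\text{ of size }s}\langle U,\psi'\rangle^2 .$$

To bound the inner sum, assign an independent uniform member of $\mathcal U$ to each coordinate, and apply Lemma 2 with $\nu=\gamma$. A given monomial of size $s$ appears with probability $2^{-bs}$. So the inner sum is at most $e^2(2^b\log M)^s$. Summing the geometric series,
$$\mathbb E_\omega\langle h_\omega,\psi\rangle^2=O\big((\log^3d/d)^{k+1}\big).$$

Since $\dim V\le(d/\log^4d)^{k+1}$, Lemma 1(b) gives $\mathbb E_\omega\|h_\omega\|_V=o(1)$. Lemma 1(a), estimate (8) and Markov's inequality now prove (5). ∎

### B.4 Proof of Theorem 2

Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$ and independent of $Z$. By (4) and the proof of Proposition 2, it suffices to show that
$$\mathbb E_v\Lambda_a^V(rv)\ge\lambda_{k,a}(r)-O(\varepsilon)-o(1).$$
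Lemma 3 with $\rho=r$ gives an $F\in\mathcal T$ with $\beta_0(F)=\dots=\beta_k(F)=0$ and $\mathbb EF(G+r)\ge\lambda_{k,a}(r)-\varepsilon$.

**Step 1: Centering the coordinates.** Let $\bar\mu$ be the density of $Z+rv$, and put $\nu=(\nu_V+\bar\mu)/2$. Let $\pi_j$ be a Borel version of $\mathbb E_\nu[c(z_j)\mid z_1,\dots,z_{j-1}]$ with values in $[-L,L]$. Put $u_j=c(z_j)-\pi_j$. Then
$$\|u\|_2^2\le\|z\|_2^2-2\sum_j\pi_ju_j .$$
Under $\nu$, the last sum is a martingale with second moment at most $4L^4d$. Since $\bar\mu\le2\nu$, it is $o(d)$ in probability under $\bar\mu$. By (2) and $\|Z+rv\|_2\le\|Z\|_2+r$, there is a sequence $\eta_d\to0$ such that
$$\mathcal G=\{\|u\|_2^2\le(1+\eta_d)d\}\quad\text{satisfies}\quad\bar\mu(\mathcal G)\to1 .$$
Define
$$h_v(z)=(1-\varepsilon)\mathbf 1_{\mathcal G}(z)\,F^\sharp\big(v_1u_1(z),\dots,v_du_d(z)\big).$$
By Lemma 4(b), $h_v$ takes values in $[-a,1]$ for large $d$.

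**Step 2: The correlation with $V$ is small.** Neither $u$ nor $\mathcal G$ depends on the value of $v$. Let $\psi\in V$ with $\|\psi\|_1\le1$, so that $|\psi|\le d^{k+2}\nu$. Lemma 2 applied to $u/(2L)$, together with Lemma 4(a), gives
$$\mathbb E_v\langle h_v,\psi\rangle^2\le\sum_{j>k}\frac{\beta_j(F)^2}{d^j}\sum_{|S|=j}\langle u^S,\psi\mathbf 1_{\mathcal G}\rangle^2=O\big((\log d/d)^{k+1}\big).$$
By Lemma 1(b), $\mathbb E_v\|h_v\|_V=o(1)$.

**Step 3: The shift survives the centering.** Condition on $Z$, and put $w_j=v_ju_j(Z+rv)$. This is a function of $v_1,\dots,v_j$. The term $\pi_j(Z+rv)$ does not involve $v_j$, so
$$\mathbb E[w_j\mid Z,v_1,\dots,v_{j-1}]=\frac{c(Z_j+r/\sqrt d)-c(Z_j-r/\sqrt d)}{2\sqrt d}=:\bar w_j .$$
The right side depends only on $Z$. Removing the largest index repeatedly gives $\mathbb E[w^S\mid Z]=\bar w^S$. Hence $\mathbb E[F^\sharp(w)\mid Z]=F^\sharp(\bar w)$.

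We always have $0\le\bar w_j\le r/d$. For $d\ge r^2$, the upper bound is attained whenever $|Z_j|\le L-1$. On the event $\|Z\|_2^2\le2d$, whose probability tends to 1, it follows that
$$r\Big(1-\frac2{(L-1)^2}\Big)\le\sum_j\bar w_j\le r .$$
For a suitable constant $L$, Lemma 4(c) therefore gives $\mathbb EF^\sharp(w)\ge\lambda_{k,a}(r)-2\varepsilon-o(1)$.

Finally, $\|w\|_2\le2L$, so $F^\sharp(w)$ is bounded by a constant. Inserting $\mathbf 1_{\mathcal G}(Z+rv)$ changes its expectation by $o(1)$. Thus $\mathbb E_vg_{h_v}(rv)\ge\lambda_{k,a}(r)-O(\varepsilon)-o(1)$. Step 2 and Lemma 1(a) complete the proof. ∎

### B.5 Proofs of Theorem 3 and Corollary 3.1

**Proof of Theorem 3.** (a) The part of $\ell_{\delta_S}$ of degree at most $T$, multiplied by $\gamma$, belongs to $\mathcal S_{k,T}$. The remainder has norm at most $\tau$. So every $f'$ that is feasible in (1) satisfies $g_{f'}(\delta_S)\ge g_f(\delta_S)-\tau$. Apply (3) to $f'$.

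(b) Write $t=\Phi^{-1}(q)$ and $\xi=\xi_{s,k}$, and let $J$ be the support of $\delta$. For $S\subseteq J$ with $|S|\le k$, write $\delta-\delta_S=\rho_Sv_S$ with $\|v_S\|_2=1$ and $\rho_S\ge t+2\xi$. Define
$$E=\bigcap_S\{z:\ v_S\cdot z\ge\rho_S-\xi\}.$$
Since $v_S\cdot\delta=\rho_S$, a union bound gives $\mathbb P(Z+\delta\notin E)\le(s+1)^ke^{-\xi^2/2}\le0.1$. Since $v_S\cdot Z$ is independent of $Z_S$,
$$\mathbb P(Z\in E\mid Z_S)\le\Phi(-t-\xi)\le e^{-\xi^2/2}(1-q).$$

Let $\phi$ be the sum of the Efron–Stein components of $\mathbf 1_E$ on the sets $A\subseteq J$ with $|A|\le k$. It is a signed sum of at most $(2s+1)^k$ of these conditional probabilities. Hence $|\phi|\le\eta:=(1-q)/10\le0.05$.

The function $h=(\mathbf 1_E-\phi)/(1+\eta)$ is orthogonal in $L^2(\gamma)$ to every function of at most $k$ coordinates, so $h\perp\mathcal S_{k,T}$. It takes values in $[-\eta,1]$, and $\eta\le1/q-1$. Moreover $g_h(\delta)\ge0.85/1.05>4/5$. The claim follows from (4). ∎

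**Proof of Corollary 3.1.** (1) We use the standard sparse approximation bound
$$\operatorname{dist}_k(\delta)\le\|\delta\|_p/\Gamma_{k,p};$$
compare [21, Theorem 2.5]. To prove it, let $\|\delta\|_p=1$, and let $x_1\ge x_2\ge\dots$ be the numbers $|\delta_j|^p$ in decreasing order. Such vectors $x$ form a simplex whose vertices have $s$ entries equal to $1/s$, for $1\le s\le d$. The convex function $\operatorname{dist}_k(\delta)^2=\sum_{j>k}x_j^{2/p}$ is largest at a vertex, where it equals $(s-k)_+s^{-2/p}$.

Now let $\|\delta\|_p\le R$, so that $\|\delta\|_2\le R$. Apply Theorem 3(a) with $S$ indexing the $k$ largest coordinates. Choose $T$ so that $\Phi^{-1}(q-\tau)>R/\Gamma_{k,p}$.

(2) Let $s$ attain the minimum defining $\Gamma_{k,p}$. Let $\delta$ have $s$ coordinates equal to $(\Phi^{-1}(q)+2\xi_{s,k})/\sqrt{s-k}$ and the others zero. Then $\|\delta\|_p=\Gamma_{k,p}(\Phi^{-1}(q)+2\xi_{s,k})$. By Theorem 3(b) and Theorem 1 with $\varepsilon=1/10$, some signed permutation satisfies $\mathbf p_f^V(\omega\delta)\le3/10$.

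(3) By Proposition 2 the certified region is a Euclidean ball of radius $R_K(q)$, which is also its $\ell_p$ radius for $p\le2$. Inequality (3) gives $R_K(q)\ge\Phi^{-1}(q)$. For the upper bound, note that $\mathcal D_K\subseteq\mathcal S_{K,K}$. Apply Theorem 3(b) to a vector with $s>K$ equal nonzero coordinates. This gives
$$R_K(q)\le\frac{\Phi^{-1}(q)+2\xi_{s,K}}{\sqrt{1-K/s}} .$$
Divide by $\Phi^{-1}(q)$, let $q\to1$, and then let $s\to\infty$. ∎

## C Proofs for Numerical Estimation of Sparse Derivatives

**Proof of Proposition 3.** Each normalized derivative $\partial^\alpha g_f(0)/\sqrt{\alpha!}$ is the mean of $f(Z)\mathrm{He}_\alpha(Z)/\sqrt{\alpha!}$, which has variance at most 1. Use the median-of-means estimator on a common set of samples, with a union bound over the at most $(1+Td)^k$ indices. Then $O(\eta^{-2}\log((1+Td)^k/\zeta))$ samples give estimates $\hat c_\alpha$ that are all accurate to within $\eta$, with probability at least $1-\zeta$.

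Put $\hat g(y)=\sum_\alpha\hat c_\alpha y^\alpha/\sqrt{\alpha!}$. At a $k$-sparse point $y$ with $\|y\|_2\le r$, at most $(T+1)^k$ terms are nonzero. Every omitted nonzero term of the Taylor series has degree greater than $T$. By the Cauchy–Schwarz inequality,
$$|\hat g(y)-g_f(y)|\le\eta\,(T+1)^{k/2}e^{r^2/2}+\Big(\sum_{j>T}\frac{r^{2j}}{j!}\Big)^{1/2}.$$
Choose $T$, and then $\eta$, so that each term is at most $\varepsilon/2$.

Finally, let $\|\delta\|_1\le R$, and let $y=\delta_j$ be a coordinate of largest absolute value. Then $\|\delta-ye_j\|_2^2\le|y|(R-|y|)$. The stated condition and (3) give $g_f(\delta)>1/2$. ∎
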